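# Sharp Lower Bounds on the Tail Risk of Predicting Resistance Levels under Constant Elasticity of Variance Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the price $X$ be a constant elasticity of variance process with positive drift and elasticity $\beta>0$, and let $\ell$ be an independent integrable aspiration level with an admissible law. Ma showed that $\mathbb E|X_\tau-\ell|$ is minimised over stopping times $\tau\le T$ by stopping in a band. For a fixed starting point above the band, we determine how far the tail of the error can be reduced. The optimally stopped price has a power tail of index $1+2\beta$, with a constant proportional to the derivative of the value in $T$. Every optimal rule has infinite mean square error if $\beta\le1/2$. For $p>1+2\beta$, the least $p$-th moment of the stopped price among $\varepsilon$-optimal rules is asymptotic to a positive constant times $\varepsilon^{-(p-1-2\beta)/(2\beta)}$ as $\varepsilon\downarrow0$. For the probability of stopping above a high level, and for the expected excess over it, we find the asymptotic trade-off with the mean error explicitly and give a rule that attains it.

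**Keywords** optimal prediction · constant elasticity of variance · strict local martingale · tail risk

**Mathematics Subject Classification** 60G40 · 60J60 · 91G80

## 1 Introduction

This paper concerns the risk carried by the optimal prediction of resistance levels. The prediction problem is due to De Angelis and Peskir [6]. Following Simon's aspiration level hypothesis [15], they represent the target price of the market by an unobserved random variable $\ell$ and seek a stopping time $\tau\le T$ that minimises $\mathbb E|X_\tau-\ell|$. They solved this problem for geometric Brownian motion.

Ma [12] solved it for the constant elasticity of variance (CEV) process
$$dX_t=\mu X_t\,dt+\sigma X_t^{1+\beta}\,dB_t,\qquad \beta>0. \tag{1.1}$$
For $\mu>0$ and an integrable $\ell$ with an admissible law, it is optimal to stop at the first time $\tau_*$ at which $a(t)\le X_t\le c(t)$. The continuation region above $c$ has no counterpart under geometric Brownian motion. It appears because $e^{-\mu t}X_t$ is a strict local martingale, a bubble in the sense of [5], so that a very high price falls on average despite the positive drift.

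That theorem concerns the mean of the error. We ask how far it can be strengthened to control higher moments or the probability of a large error, either for $\tau_*$ or for any nearly optimal rule. We keep the assumptions just stated and fix a starting point $x>c(0)$. From any other point the optimally stopped price is bounded.

Let $\Theta>0$ be the rate at which the minimal mean error decreases as $T$ grows. Although $\tau_*<T$ almost surely, we prove that
$$\mathbb P_x(X_{\tau_*}>y)\sim\frac{2\Theta}{\sigma^2(1+2\beta)}\,y^{-1-2\beta}\qquad(y\to\infty),$$
and that no optimal rule has an asymptotically smaller tail. Thus every optimal rule has infinite mean square error when $\beta\le1/2$, even if $\ell$ is bounded. This covers all the elasticities in the positive-drift comparative statics of [12].

We then determine the cost of removing this tail. Call the excess of a rule's mean error over the minimum its *regret*.

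- Among rules with regret at most $\varepsilon$, the least value of $\mathbb E_xX_\tau^p$ is asymptotic to a constant times $\varepsilon^{-(p-1-2\beta)/(2\beta)}$ if $p>1+2\beta$. If $p=1+2\beta$, it is asymptotic to $\Theta(\sigma^2\beta)^{-1}\log(1/\varepsilon)$.
- For regrets of order $y^{-2\beta}$, the least values of $\mathbb P_x(X_\tau>y)$ and $\mathbb E_x(X_\tau-y)^+$ are described, as $y\to\infty$, by a Bessel hitting time. A single rule attains both.
- Requiring $\mathbb P_x(X_\tau>y)$ to be exponentially small in $y^{2\beta}$ is equivalent, in the limit, to shortening the horizon by an explicit amount.

All the lower bounds apply to arbitrary stopping times of $X$ bounded by $T$.

Several earlier results are close. The tail index $1+2\beta$ at a deterministic time can be read from the CEV density [11], and Ma notes that the running maximum is not integrable. The relation between the martingale defect and the tail of the running maximum goes back to Azéma, Gundy and Yor [2] and Elworthy, Li and Yor [7]; see also [9]. These facts do not determine the tail of a stopped price, which can have finite moments of any prescribed order (Lemma 2.1). Ankirchner, Hobson and Strack [1, Theorem 5] use small-ball probabilities to restrict the laws that can be embedded in bounded time, and we use their idea in the last step of our proof. The use of Lagrange multipliers in constrained stopping is classical [10]. We know of no earlier bound relating regret to tail risk in this problem.

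The main step is to show that a penalty on high prices acts on the value, to first order, as a reduction of the horizon. Near maturity and at high prices, the problem rescales to one that involves neither $\mu$ nor $\ell$. There the penalty and a suitable time shift have nearly the same effect, measured in $L^1$ of the speed measure. A bound on the transition density carries this comparison back to time zero.

Section 2 collects facts about the CEV process. Section 3 sets up the problem and studies its rescaled version. Section 4 states and proves the main theorem. Section 5 gives examples, Section 6 discusses the dependence on the parameters, and Section 7 concludes.

## 2 The constant elasticity of variance process

Throughout, $\mu,\sigma,\beta>0$ and
$$\nu=\frac1{2\beta},\qquad d=2\nu+2,\qquad p_*=1+2\beta .$$
The letter $C$ denotes constants that do not depend on the level $y$. A subscript on $\mathbb P$ or $\mathbb E$ gives the starting point of the process concerned. The facts about Bessel processes quoted below can be found in [4].

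1\. *Bessel representation.* Let $R$ be a Bessel process of dimension $d$ and put $Z=R^{-2\nu}$. Then $Z$ is a positive local martingale, hence a supermartingale. Its generator is $\frac{d}{dn}\frac{d}{d\zeta}$, where
$$n(d\zeta)=2\beta^2\zeta^{-2-2\beta}\,d\zeta .$$
We write $\|\cdot\|$ for the norm of $L^1(n)$. For a level $y>0$ set
$$h=h(y)=\frac{1}{\sigma^2\beta^2y^{2\beta}},\qquad \Lambda(t)=\frac{e^{2\mu\beta t}-1}{2\mu\beta}.$$
The process (1.1) can be realised as
$$X_t=y\,e^{\mu t}Z_{\Lambda(t)/h},\qquad Z_0=X_0/y; \tag{2.1}$$
see [11]. Note that $yh^\nu$ is constant and that $\Lambda(Ah)/h\downarrow A$ as $y\to\infty$. If $Z$ starts at $\zeta$, then $(\gamma Z_{\gamma^{2\beta}r})_{r\ge0}$ is a copy of $Z$ started at $\gamma\zeta$.

2\. *Transition density.* Write $\rho=\zeta^{-\beta}$ and $\rho'=\zeta'^{-\beta}$. With respect to $n$, the process $Z$ has the symmetric density
$$k_s(\zeta,\zeta')=\frac{\nu}{s}(\rho\rho')^{-\nu}e^{-(\rho^2+\rho'^2)/2s}I_\nu(\rho\rho'/s)\le Cs^{-\nu-1}. \tag{2.2}$$
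The bound follows from $I_\nu(w)\le (w/2)^\nu e^w/\Gamma(\nu+1)$. The semigroup $P_s$ of $Z$ is strongly continuous on $L^1(n)$ and preserves integrals. Letting $\zeta'\to\infty$ gives
$$k_s(\zeta)=\frac{e^{-\rho^2/2s}}{2^\nu\Gamma(\nu)s^{\nu+1}},\qquad \|k_s\|=1 .$$
The formula for the mean in [11] becomes
$$v_0(s,\zeta):=\mathbb E_\zeta Z_s=\int_s^\infty k_r(\zeta)\,dr=\zeta-\int_0^sk_r(\zeta)\,dr. \tag{2.3}$$
Consequently, for some constant $C_0$,
$$\sup_\zeta\mathbb E_\zeta Z_s\le C_0s^{-\nu}\quad(s>0),\qquad \sup_z\mathbb E_zX_s\le C_0s^{-\nu}\quad(0<s\le T). \tag{2.4}$$
By (2.1) and (2.2), for $f\ge0$ and $t\in[T/2,T]$,
$$\frac yh\,\mathbb E_xf(X_t/y)\le C_1\|f\|, \tag{2.5}$$
where $C_1$ depends only on $\mu,\sigma,\beta,T$.

For $0\le f\in L^1(n)$ and real $a<b$, we also have, as $A\to\infty$,
$$\big\|P_{A+a}f-\|f\|k_A\big\|\to0,\qquad \Big\|\int_{A+a}^{A+b}k_r\,dr-(b-a)k_A\Big\|\to0. \tag{2.6}$$
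Indeed, in the variable $\rho/\sqrt A$, the measure $k_{A+a}(\cdot,\zeta')\,n$ is the law of $R_{1+a/A}$ started at $\rho'/\sqrt A$. By Scheffé's lemma it converges in total variation to the law of $R_1$ started at $0$. Thus $\|k_{A+a}(\cdot,\zeta')-k_A\|\to0$ for every $a$ and every $\zeta'\in(0,\infty]$. Dominated convergence gives (2.6).

3\. *Descent from high prices.* The bounds (2.4) are uniform in the starting point, which has the following consequence.

**Lemma 2.1.** *For each $p\ge1$ there is a constant $C$ such that, for each $s\in(0,T]$, some stopping time $\varsigma\le s$ satisfies $\sup_z\mathbb E_zX_\varsigma^p\le Cs^{-\nu p}$. The same holds for $Z$ and all $s>0$.*

*Proof.* Let $N=2^{\nu p+1}$, $t_i=s(1-2^{-i})$ and $b_i=NC_0(2^{-i}s)^{-\nu}$. Stop at the first $t_i$, $i\ge1$, with $X_{t_i}\le b_i$. By (2.4) and Markov's inequality, each test fails with conditional probability at most $1/N$. Hence
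$$\mathbb E_zX_\varsigma^p\le\sum_{i\ge1}N^{1-i}b_i^p\le Cs^{-\nu p}.$$
The proof for $Z$ is identical. ∎

4\. *A hitting time.* Let $\eta=\inf\{r\ge0:Z_r\le1\}$, and let $\eta_0$ be the time at which $R$, started at $0$, first reaches $1$. The law of $\eta_0$ is continuous with support $[0,\infty)$. Moreover $\mathbb E\eta_0=1/d$ and $\mathbb P_\zeta(\eta>u)\le\mathbb P(\eta_0>u)$.

The process $Z$ killed at $\eta$ is symmetric with respect to $n$ and has Green function $(\zeta\wedge\zeta')-1$. Taking $\zeta'=\infty$ and using the Markov property gives
$$\mathbb E(\eta_0-u)^+=\int_1^\infty(\zeta-1)\,\mathbb P_\zeta(\eta>u)\,n(d\zeta). \tag{2.7}$$
The eigenvalues of the killed process are $j_i^2/2$, where $j_1<j_2<\cdots$ are the positive zeros of $J_\nu$. By the eigenfunction expansion, as $u\to\infty$,
$$\log\mathbb P(\eta_0>u)\sim\log\mathbb P_2(\eta>u,\ Z_u\ge2)\sim-j_1^2u/2. \tag{2.8}$$

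5\. *Dynamic programming.* Let $g\ge0$ be lower semicontinuous and put $W(s,z)=\inf_{\tau\le s}\mathbb E_zg(X_\tau)$. For a stopping time $\varsigma\le s$ and an event $\mathcal E\in\mathcal F_\varsigma$,
$$\inf_{\varsigma\le\tau\le s}\mathbb E_z[g(X_\tau);\mathcal E]=\mathbb E_z[W(s-\varsigma,X_\varsigma);\mathcal E], \tag{2.9}$$
and likewise for $Z$. This is standard for bounded continuous $g$ [14]. In general, take bounded continuous $g_N\uparrow g$. The increasing limit commutes with the infima, because randomised stopping times in $[\varsigma,s]$ form a compact set [3] and randomisation does not lower an infimum.

## 3 Formulation of the problem

Let $\ell\ge0$ be independent of $X$, with $\mathbb E\ell<\infty$, distribution function $F$ and median interval $[m,M]$. We assume that $F$ is *admissible* in the sense of [12]. This means that $F(0)=0$, that $F$ is continuous and piecewise $C^1$ with locally bounded density, and that for some $\alpha\in(0,m)$ the function
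$$\mu z\big(F(z)-\tfrac12\big)+\tfrac12\sigma^2z^{2+2\beta}F'(z)$$
is negative on $(0,\alpha)$ and positive on $(\alpha,m)$. Put
$$L(z)=\mathbb E|z-\ell|,\qquad U(s,z)=\inf_{\tau\le s}\mathbb E_zL(X_\tau).$$
The function $L$ is convex and attains its minimum at $M$. It satisfies $|L(z)-z|\le\mathbb E\ell$, and $0\le L'\le1$ on $[M,\infty)$.

We use the following facts from Theorem 4.1 of [12] and its proof, written in terms of the remaining time $s$.

- The function $U$ is continuous. There is a continuous non-increasing $\hat c:(0,\infty)\to[M,\infty)$ with $\hat c(0+)=\infty$ such that, for $z\ge M$, we have $U(s,z)<L(z)$ exactly when $z>\hat c(s)$.
- On $\{z>\hat c(s)\}$, the function $U$ is a classical solution of $U_s=\mu zU_z+\frac12\sigma^2z^{2+2\beta}U_{zz}$.
- With $c(t)=\hat c(T-t)$ and $x>c(0)$, the time $\tau_*=\inf\{t:X_t\le c(t)\}$ is optimal for $U(T,x)$.

Fix $T$ and $x>c(0)$. Continuity of the paths gives $\tau_*<T$ and $X_{\tau_*}=c(\tau_*)$. A *rule* is a stopping time $\tau\le T$ of $X$. Its regret and the marginal value of time are
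$$\mathcal R(\tau)=\mathbb E_x|X_\tau-\ell|-U(T,x),\qquad\Theta=-U_s(T,x).$$
In the notation of [12], $\Theta=2V_t(0,x)$.

Since $e^{-\mu t}X_t$ is a supermartingale, every $\tau\le s$ satisfies
$$\mathbb E_{y\zeta}X_\tau\ge \mathbb E_{y\zeta}e^{-\mu s}X_s=y\,v_0(\Lambda(s)/h,\zeta). \tag{3.1}$$
Together with the choice $\tau=s$, this gives
$$y\,v_0(\Lambda(s)/h,\zeta)-\mathbb E\ell\le U(s,y\zeta)\le y\,e^{\mu s}v_0(\Lambda(s)/h,\zeta)+\mathbb E\ell. \tag{3.2}$$

**Lemma 3.1.** *We have $\Theta>0$.*

*Proof.* By interior regularity, $-U_s\ge0$ solves the same equation as $U$ on $\{z>\hat c(s)\}$. Suppose that it vanishes at $(T,x)$. By the strong maximum principle [8, Chapter 2], it then vanishes throughout this region for $s\le T$. Hence $U(s,z)=U(T,z)$ whenever $s\le T$ and $z>\hat c(s)$. But (2.3) and (3.2) show that $U(T,\cdot)$ is bounded, whereas $\liminf_{z\to\infty}U(s,z)\to\infty$ as $s\downarrow0$. ∎

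For $A>0$, define the rescaled gain from waiting by
$$D_y^A(\zeta)=y^{-1}\big[L(y\zeta)-U(Ah,y\zeta)\big]\mathbf 1_{\{y\zeta\ge M\}} .$$

**Lemma 3.2.** *Fix $A>0$ and let $y\to\infty$. Then $y^{-1}U(Ah,y\zeta)\to v_0(A,\zeta)$ uniformly in $\zeta$, and $\hat c(Ah)=o(y)$. Moreover $0\le D_y^A\le\int_0^{2A}k_r\,dr$ for large $y$, and $D_y^A\to\int_0^Ak_r\,dr$ pointwise and in $L^1(n)$.*

*Proof.* The uniform convergence follows from (3.2) and (2.3), and it gives the pointwise limit of $D^A_y$. This limit is positive, so for each $\zeta>0$ we eventually have $y\zeta>\hat c(Ah)$.

For $z=y\zeta\ge M$, convexity gives $L(X_\tau)\ge L(z)+L'(z)(X_\tau-z)$ with $L'(z)\in[0,1]$. By (3.1) and (2.3),
$$D_y^A(\zeta)\le\int_0^{\Lambda(Ah)/h}k_r(\zeta)\,dr.$$
Dominated convergence completes the proof. ∎

We measure risk with the following functions.

**Definition 3.3 (Penalties and tail functions).** A *penalty* is a non-decreasing left-continuous function $\Psi:(0,\infty)\to[0,\infty)$ such that $\Psi(\zeta)\le C\zeta^p$ on $(0,\infty)$ for some $C$ and some $p>p_*$. A *tail function* is a function $\psi$ that vanishes on $(0,1]$ and is positive and concave on $(1,\infty)$.

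Every tail function is a penalty and satisfies $\psi(\zeta)\le C\zeta$. The main examples are $\psi_0=\mathbf 1_{(1,\infty)}$ and $\psi_1(\zeta)=(\zeta-1)^+$. Our auxiliary functions are
$$K(u)=\mathbb E(u-\eta_0)^+,\qquad S_\psi(u)=\int_1^\infty\psi(\zeta)\,\mathbb P_\zeta(\eta>u)\,n(d\zeta). \tag{3.3}$$
For a penalty $\Psi$, the rescaled problem is
$$v_\Psi(s,\zeta)=\inf_{\tau\le s}\mathbb E_\zeta[Z_\tau+\Psi(Z_\tau)],\qquad w_s=v_\Psi(s,\cdot)-v_0(s,\cdot)\ge0. \tag{3.4}$$

**Lemma 3.4.** *For $s>0$, the function $v_\Psi(s,\cdot)$ is bounded, and $\|w_s\|$ is finite and non-increasing in $s$. The number*
$$\kappa(\Psi):=\lim_{s\to\infty}\|w_s\|,$$
*which depends only on $\Psi$ and $\beta$, satisfies $\|w_A-\kappa(\Psi)k_A\|\to0$ as $A\to\infty$.*

*Proof.* Boundedness follows from Lemma 2.1, so $w_s$ is integrable on $[1,\infty)$. Immediate stopping gives $w_s\le\Psi+\int_0^sk_r\,dr$, which is integrable on $(0,1)$ because $p>p_*$.

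By (2.9), $w_A\le P_{A-s}w_s$ for $A>s$. Hence $\|w_A\|\le\|w_s\|$ and
$$\|P_{A-s}w_s-w_A\|=\|w_s\|-\|w_A\|.$$
By (2.6), it follows that
$$\limsup_{A\to\infty}\|w_A-\kappa(\Psi)k_A\|\le2\big(\|w_s\|-\kappa(\Psi)\big).$$
Now let $s\to\infty$. ∎

For tail functions the rescaled problem can be solved.

**Lemma 3.5.** *Let $\psi$ be a tail function. Then $S_\psi$ is convex and $C^1$ on $(0,\infty)$, with $S_\psi'<0$. For $u>0$ and $\lambda=\mathbb P(\eta_0\le u)/|S_\psi'(u)|$,*
$$\kappa(\lambda\psi)=K(u)+\lambda S_\psi(u). \tag{3.5}$$
*Moreover, $\kappa_p:=\kappa(\zeta\mapsto\zeta^p)$ is positive for every $p>p_*$.*

*Proof.* Put
$$\phi_\psi(s,\zeta)=\mathbb E_\zeta\psi(Z_{s\wedge\eta})=\mathbb E_\zeta[\psi(Z_s);\eta>s].$$
This function is at most $Cv_0(s,\zeta)$, and its $n$-integral is $S_\psi(s)$ by symmetry. On $(0,\infty)\times[1,\infty)$ it is smooth, vanishes at $\zeta=1$ and solves $\partial_s\phi_\psi=\frac{d}{dn}\partial_\zeta\phi_\psi$.

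By Jensen's inequality, $\psi(Z_{s\wedge\eta})$ is a supermartingale. Thus $\phi_\psi\le\psi$, and $\phi_\psi$ is non-increasing in $s$. The equation then shows that it is concave in $\zeta\ge1$. Being bounded in $\zeta$, it has zero slope at infinity. Integrating the equation against $n$ yields
$$S_\psi'(s)=-\partial_\zeta\phi_\psi(s,1+). \tag{3.6}$$
The slope $\partial_\zeta\phi_\psi(s,1+)$ is continuous and non-increasing in $s$, so $S_\psi$ is convex and $C^1$. It is also positive and tends to zero, so $S_\psi'<0$.

For $\lambda\ge0$, consider the tail function $\chi=\psi_1+\lambda\psi$, and put
$$g(\zeta)=\zeta+\lambda\psi(\zeta),\qquad \phi(s,\zeta)=\mathbb E_\zeta g(Z_{s\wedge\eta})=(\zeta\wedge1)+\phi_\chi(s,\zeta).$$
Then $v_0\le\phi\le g$. By (2.3) and (2.7),
$$\|\phi(s,\cdot)-v_0(s,\cdot)\|=s-\tfrac1d+\mathbb E(\eta_0-s)^++\lambda S_\psi(s)=K(s)+\lambda S_\psi(s). \tag{3.7}$$
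Applying (3.6) to $\chi$ gives
$$\partial_\zeta\phi(s,1+)=\mathbb P(\eta_0>s)+\lambda|S'_\psi(s)|.$$
Now take $\lambda$ as in the statement. This slope is at least $1$ for $s\le u$ and equals $1$ at $s=u$. By concavity, $\phi(u,\zeta)\le\zeta$ for all $\zeta$.

Apply the change-of-variable formula with local time [13] to $\phi(u-r,Z_r)$ for $0\le r<u$. The drift vanishes on both sides of $1$, and the jump of $\partial_\zeta\phi$ at $1$ is non-negative. The process is therefore a local submartingale. It lies between $0$ and $1+C\,\mathbb E[Z_u\mid\mathcal F_r]$, so it is a uniformly integrable submartingale. It remains one when given the value $g(Z_u)$ at $r=u$, because $\phi\le g$ and $g$ is almost surely continuous at $Z_u$. Optional sampling now gives $v_{\lambda\psi}(u,\cdot)=\phi(u,\cdot)$.

Let $A>u$ and $\tau\le A$. On $\{\tau\le A-u\}$,
$$g(Z_\tau)\ge Z_\tau\ge\mathbb E[Z_{A-u}\mid\mathcal F_\tau]\ge\mathbb E[\phi(u,Z_{A-u})\mid\mathcal F_\tau].$$
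Using (2.9) on the complementary event, we obtain $v_{\lambda\psi}(A,\cdot)\ge P_{A-u}\phi(u,\cdot)$. Thus $\|w_A\|\ge\|w_u\|$. With Lemma 3.4 and (3.7), this proves (3.5).

Finally, $\lambda\to0$ as $u\downarrow0$. Taking $\psi=\psi_0$ and $u$ small, we have $\zeta^p\ge\lambda\psi_0(\zeta)$, so $\kappa_p\ge\kappa(\lambda\psi_0)>0$. ∎

The proof suggests the following rule, defined for $uh<T$:
$$\tau_{y,u}=\begin{cases}\tau_*&\text{if }\tau_*\le T-uh,\\ \inf\{t\ge T-uh:X_t\le y\}\wedge T&\text{otherwise.}\end{cases} \tag{3.8}$$
It replaces the boundary $c$ by the constant $y$ during the last $uh$ units of time.

## 4 Solution to the problem

We can now state the main result.

**Theorem 4.1.** *Let $\mu,\sigma,\beta>0$. Let $\ell$ be independent of $X$ and integrable, with an admissible law. Fix $T>0$ and $x>c(0)$, and write $h=(\sigma\beta y^\beta)^{-2}$.*

*(i) As $y\to\infty$,*
$$\mathbb P_x(X_{\tau_*}>y)\sim\frac{2\Theta}{\sigma^2(1+2\beta)}\,y^{-1-2\beta}. \tag{4.1}$$
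*For every optimal rule $\tau$, the probability $\mathbb P_x(X_\tau>y)$ is at least $1-o(1)$ times the right-hand side.*

*(ii) For every penalty $\Psi$, as $y\to\infty$,*
$$\inf_{\tau\le T}\big\{\mathcal R(\tau)+y\,\mathbb E_x\Psi(X_\tau/y)\big\}=\kappa(\Psi)\,\Theta h+o(h). \tag{4.2}$$

*(iii) Let $u>0$ and let $\psi$ be a tail function. Every family of rules $(\tau_y)$ satisfies*
$$\limsup_{y\to\infty}\frac{\mathcal R(\tau_y)}{h}\le\Theta K(u)\quad\Longrightarrow\quad\liminf_{y\to\infty}\frac yh\,\mathbb E_x\psi(X_{\tau_y}/y)\ge\Theta S_\psi(u). \tag{4.3}$$
*For $\tau_y=\tau_{y,u}$, both limits exist and both inequalities are equalities.*

*(iv) Put $\mathcal M_p(\varepsilon)=\inf\{\mathbb E_xX_\tau^p:\tau\le T,\ \mathcal R(\tau)\le\varepsilon\}$. As $\varepsilon\downarrow0$,*
$$\mathcal M_{1+2\beta}(\varepsilon)\sim\frac{\Theta}{\sigma^2\beta}\log\frac1\varepsilon. \tag{4.4}$$
*For $p>1+2\beta$ and $q=2\beta/(p-1)$,*
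$$\mathcal M_p(\varepsilon)\sim q(1-q)^{1/q-1}\Big(\frac{\kappa_p\Theta}{\sigma^2\beta^2}\Big)^{1/q}\varepsilon^{-(p-1-2\beta)/(2\beta)}. \tag{4.5}$$

*(v) For every $\delta\in(0,T]$,*
$$\lim_{y\to\infty}\inf\Big\{\mathbb E_x|X_\tau-\ell|:\ \tau\le T,\ \mathbb P_x(X_\tau>y)\le e^{-j_1^2\delta/(2h)}\Big\}=U(T-\delta,x). \tag{4.6}$$

*Proof.* We proceed in eight steps. Limits are taken as $y\to\infty$ unless stated otherwise. Let $\tau_M$ be the first time at which $X=M$.

**1.** We bound the mass that $\tau_*$ leaves at high prices near maturity. Let $0\le u\le u'$ with $u'>0$. Let $0\le f\in L^1(n)$, and let $f_y\ge0$ satisfy $\|(f_y-f)^+\|\to0$. We claim that
$$\limsup\frac yh\,\mathbb E_x\big[f_y(X_{T-uh}/y);\ \tau_*>T-u'h\big]\le\Theta\|f\|. \tag{4.7}$$

By (2.5) we may take $f_y=f$. Fix $A>u'$, set $t=T-Ah$, and write
$$\Pi_y(g)=\frac yh\,\mathbb E_x[g(X_t/y);\ \tau_*>t].$$
Then $|\Pi_y(g)|\le C_1\|g\|$ for large $y$. By (2.9) and the optimality of $\tau_*$,
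$$U(T,x)=\mathbb E_x[L(X_{\tau_*});\tau_*\le t]+\mathbb E_x[U(Ah,X_t);\tau_*>t]. \tag{4.8}$$
Following $\tau_*$ until $t$ in the problem with horizon $T+h$ gives
$$U(T+h,x)\le\mathbb E_x[L(X_{\tau_*});\tau_*\le t]+\mathbb E_x[U((A+1)h,X_t);\tau_*>t].$$
Since $X_t>M$ on $\{\tau_*>t\}$, subtraction yields
$$\Pi_y(D_y^{A+1}-D_y^A)\le\frac{U(T,x)-U(T+h,x)}h .$$
By Lemma 3.2, $\limsup\Pi_y\big(\int_A^{A+1}k_r\,dr\big)\le\Theta$.

By the Markov property, the expression under the upper limit in (4.7) is at most $\Pi_y(\tilde f_y)$, where $\tilde f_y(\zeta)=\mathbb E_{y\zeta}f(X_{(A-u)h}/y)$. Dilations and $P_s$ are strongly continuous on $L^1(n)$, so (2.1) gives $\tilde f_y\to P_{A-u}f$ in $L^1(n)$. The left-hand side of (4.7) is therefore at most
$$\Theta\|f\|+C_1\Big\|P_{A-u}f-\|f\|\int_A^{A+1}k_r\,dr\Big\|.$$
Letting $A\to\infty$ and using (2.6) proves the claim.

**2.** We prove the upper bound in (4.1). Fix $b\in(0,1)$ and $\epsilon>0$. For large $y$, Lemma 3.2 gives $\hat c(\epsilon h)<y$, so $X_{\tau_*}>y$ implies $\tau_*>T-\epsilon h$. By (2.1), a price starting at or above $y$ stays above $by$ for a time $\epsilon h$ with probability at least $p_\epsilon=\mathbb P_1(\min_{[0,2\epsilon]}Z>b)$. The strong Markov property gives
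$$p_\epsilon\,\mathbb P_x(X_{\tau_*}>y)\le\mathbb P_x(X_T>by,\ \tau_*>T-\epsilon h).$$
Apply (4.7) with $u=0$ and $f=\mathbf 1_{(b,\infty)}$. Then let $\epsilon\downarrow0$ and $b\uparrow1$ to obtain
$$\limsup\frac yh\,\mathbb P_x(X_{\tau_*}>y)\le\Theta\,n((1,\infty))=\frac{2\beta^2\Theta}{1+2\beta}. \tag{4.9}$$
Since $h/y=y^{-p_*}/(\sigma\beta)^2$, this is the required bound.

**3.** We prove the lower bound in (4.2). Write $\kappa=\kappa(\Psi)$ and
$$U^y(s,z)=\inf_{\tau\le s}\mathbb E_z[L(X_\tau)+y\Psi(X_\tau/y)].$$
The left-hand side of (4.2) equals $U^y(T,x)-U(T,x)$. Fix $A>\kappa$ and $\epsilon>0$, set $t=T-Ah$, and define
$$e_y(\zeta)=y^{-1}\big[U((A-\kappa)h,y\zeta)-U^y(Ah,y\zeta)\big]^+\mathbf 1_{\{y\zeta\ge M\}}.$$

Given a rule $\tau$, put $\varsigma=\tau\wedge\tau_M\wedge t$ and $\mathcal E=\{\tau\wedge\tau_M>t\}$. On $\mathcal E^c$ we have $L(X_\tau)\ge L(X_\varsigma)$, because $L$ is minimal at $M$. Using (2.9), the inequality $L\ge U$, and (2.5), we find
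$$\begin{aligned}\mathbb E_x[L(X_\tau)+y\Psi(X_\tau/y)]&\ge\mathbb E_x[L(X_\varsigma);\mathcal E^c]+\mathbb E_x[U^y(Ah,X_t);\mathcal E]\\&\ge\mathbb E_xU(T-\kappa h-\varsigma,X_\varsigma)-y\,\mathbb E_xe_y(X_t/y)\\&\ge U(T-\kappa h,x)-C_1h\|e_y\|.\end{aligned} \tag{4.10}$$

It remains to estimate $\|e_y\|$. Since $X_r/y\ge Z_{\Lambda(r)/h}$ and $\Psi$ is non-decreasing, for large $y$ we have
$$y^{-1}U^y(Ah,y\zeta)\ge v_\Psi(A+\epsilon,\zeta)-\mathbb E\ell/y .$$
Also $e_y\le D_y^A$, since $U\le L$ and $U\le U^y$. Lemma 3.2 and the reverse Fatou lemma give
$$\limsup\|e_y\|\le\|v_0(A-\kappa,\cdot)-v_\Psi(A+\epsilon,\cdot)\|=\Big\|\int_{A-\kappa}^{A+\epsilon}k_r\,dr-w_{A+\epsilon}\Big\|.$$
By (2.6) and Lemma 3.4, the last norm tends to $\epsilon$ as $A\to\infty$. Finally,
$$U(T-\kappa h,x)=U(T,x)+\kappa\Theta h+o(h).$$
Since $\epsilon$ is arbitrary, (4.10) proves the lower bound.

**4.** We prove the upper bound in (4.2). Fix $A>\epsilon>0$ and follow $\tau_*$ until $t=T-Ah$. By (2.9) and (4.8),
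$$U^y(T,x)-U(T,x)\le y\,\mathbb E_x[\Psi(X_{\tau_*}/y);\tau_*\le t]+y\,\mathbb E_x[f_y(X_t/y);\tau_*>t], \tag{4.11}$$
where
$$f_y(\zeta)=y^{-1}[U^y(Ah,y\zeta)-U(Ah,y\zeta)]\mathbf 1_{\{y\zeta\ge M\}}.$$
On $\{\tau_*\le t\}$ we have $X_{\tau_*}\le\hat c(Ah)$. By (4.9) and Lemma 3.2, the first term on the right of (4.11) is at most
$$Cy^{1-p}\,\mathbb E_x[X_{\tau_*}^p;\ X_{\tau_*}\le\hat c(Ah)]\le Cy^{1-p}\,\hat c(Ah)^{p-p_*}=o(h).$$

For the second term put $\gamma=e^{\mu Ah}$, so that $X_r/y\le\gamma Z_{\Lambda(r)/h}$ for $r\le Ah$. The scaling of $Z$ gives, for large $y$,
$$y^{-1}U^y(Ah,y\zeta)\le v_\Psi(A-\epsilon,\gamma\zeta)+\mathbb E\ell/y .$$
Let $f=v_\Psi(A-\epsilon,\cdot)-v_0(A,\cdot)$, which is non-negative with norm $\|w_{A-\epsilon}\|+\epsilon$.

On an interval $[\zeta_0,\infty)$ with $\zeta_0>0$, the measure $n$ is finite and $v_\Psi(A-\epsilon,\cdot)$ is bounded. Continuity of dilations in $L^1$ and Lemma 3.2 show that $(f_y-f)^+\to0$ in $L^1$ there. On $(0,\zeta_0)$, immediate stopping gives
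$$f_y\le D_y^A+\Psi\le\int_0^{2A}k_r\,dr+\Psi,$$
and the integral of this bound over $(0,\zeta_0)$ tends to zero with $\zeta_0$. Hence $\|(f_y-f)^+\|\to0$. By (4.7), the second term in (4.11) is at most $\Theta h(\|w_{A-\epsilon}\|+\epsilon)+o(h)$. Letting $A\to\infty$ and $\epsilon\downarrow0$ proves (ii).

**5.** We prove (iii) and complete (i). With $\lambda>0$ as in Lemma 3.5, part (ii) gives, uniformly over all rules,
$$\mathcal R(\tau)+\lambda y\,\mathbb E_x\psi(X_\tau/y)\ge\Theta h\big(K(u)+\lambda S_\psi(u)\big)-o(h). \tag{4.12}$$
This proves (4.3). Apply it to an optimal rule with $\psi=\psi_0$ and let $u\downarrow0$. Since $S_{\psi_0}(0+)=n((1,\infty))$, this and (4.9) prove (i).

To evaluate $\tau_{y,u}$, put
$$f^\psi_y(\zeta)=\mathbb E_{y\zeta}\big[\psi(X_{uh}/y);\ \min\nolimits_{[0,uh]}X>y\big].$$
These functions vanish on $(0,1]$ and are uniformly bounded by (2.4). They converge pointwise to $\phi_\psi(u,\cdot)$. Indeed, under (2.1) the integrands converge off the null event $\{\min_{[0,u]}Z=1\}$, and they are uniformly integrable by (2.2). The convergence therefore also holds in $L^1(n)$.

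For large $y$ we have $\hat c(uh)<y$, so stopping by time $T-uh$ contributes nothing to $\mathbb E_x\psi(X_{\tau_{y,u}}/y)$. By (4.7),
$$\limsup\frac yh\,\mathbb E_x\psi(X_{\tau_{y,u}}/y)\le\Theta S_\psi(u). \tag{4.13}$$

Next, (4.8) with $A=u$ gives
$$\mathcal R(\tau_{y,u})=y\,\mathbb E_x[g_y(X_{T-uh}/y);\ \tau_*>T-uh].$$
Here $g_y=D^u_y$ on $(0,1]$, while uniformly for $\zeta>1$,
$$g_y(\zeta)=1+f_y^{\psi_1}(\zeta)-y^{-1}U(uh,y\zeta)+O(1/y).$$
Thus $g_y$ converges in $L^1(n)$ to $(\zeta\wedge1)+\phi_{\psi_1}(u,\zeta)-v_0(u,\zeta)$. This limit has norm $K(u)$, by (3.7) with $\lambda=0$. Hence (4.7) gives $\limsup\mathcal R(\tau_{y,u})/h\le\Theta K(u)$. Together with (4.12) and (4.13), this forces both limits to exist with the stated values.

**6.** We prove (4.5). Apply (ii) to $\Psi(\zeta)=\zeta^p$, and put $\lambda=y^{1-p}$ and $b_p=\kappa_p\Theta/(\sigma\beta)^2>0$. As $\lambda\downarrow0$,
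$$\inf_{\tau\le T}\{\mathcal R(\tau)+\lambda\,\mathbb E_xX_\tau^p\}\sim b_p\lambda^q. \tag{4.14}$$
Choose $\lambda$ so that $\varepsilon=(1-q)b_p\lambda^q$. Then $\mathcal M_p(\varepsilon)\ge(q-o(1))b_p\lambda^{q-1}$, which is the lower bound in (4.5).

Let $\tau^\lambda$ attain the infimum in (4.14) up to $o(\lambda^q)$. Testing it in the problem with multiplier $\xi\lambda$, for fixed $\xi>0$, gives
$$(\xi-1)\lambda\,\mathbb E_xX^p_{\tau^\lambda}\ge(\xi^q-1-o(1))\,b_p\lambda^q .$$
Letting $\xi\to1$ from both sides shows that $\mathbb E_xX^p_{\tau^\lambda}\sim qb_p\lambda^{q-1}$. Consequently $\mathcal R(\tau^\lambda)\sim(1-q)b_p\lambda^q$. For fixed $\xi<1$, the rule $\tau^{\xi\lambda}$ therefore has regret below $\varepsilon$ when $\varepsilon$ is small. Letting $\xi\uparrow1$ gives the upper bound.

**7.** We prove (4.4). Fix $u>0$ and $\epsilon\in(0,1)$. By (4.12) there is $y_0$ such that, for all $y\ge y_0$, every rule with $\mathcal R(\tau)\le\Theta K(u)h(y)$ satisfies
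$$\mathbb P_x(X_\tau>y)\ge(1-\epsilon)\,\Theta S_{\psi_0}(u)\,\frac{y^{-p_*}}{\sigma^2\beta^2}.$$
If $\mathcal R(\tau)\le\varepsilon$, this holds for all $y\in[y_0,y_\varepsilon]$, where $\Theta K(u)h(y_\varepsilon)=\varepsilon$. Note that $\log y_\varepsilon\sim(2\beta)^{-1}\log(1/\varepsilon)$. Integrate against $p_*y^{p_*-1}\,dy$, let $\varepsilon\downarrow0$, and then let $u,\epsilon\downarrow0$. This gives the lower bound.

For the upper bound, let
$$\mathcal E=\{\max\nolimits_{[T-h,T]}X\ge y\},\qquad\mathcal E_1=\{\tau_*>T-h,\ X_{T-h}>y\}\subseteq\mathcal E .$$
The strong Markov argument of Step 2 and (2.5) give
$$\mathbb P_x(\mathcal E)\le C\,\mathbb P_x(X_T>y/2)\le Cy^{-p_*}.$$
Define a rule $\tau$ as follows. On $\mathcal E_1$, run the rule of Lemma 2.1 from time $T-h$, with $s=h$ and $p=p_*$. Otherwise let $\tau=\tau_*\wedge\inf\{t\ge T-h:X_t\ge y\}$.

For large $y$ we have $X_\tau\le y$ off $\mathcal E_1$, and $\tau=\tau_*$ off $\mathcal E$. On $\mathcal E_1$, the $p_*$-th moment of $X_\tau$ given $\mathcal F_{T-h}$ is at most $Cy^{p_*}$. Therefore
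$$\mathcal R(\tau)\le\mathbb E_x[L(X_\tau);\mathcal E]\le Cy\,\mathbb P_x(\mathcal E)\le C'h,$$
and, by (4.1),
$$\mathbb E_xX_\tau^{p_*}\le\mathbb E_x(X_{\tau_*}\wedge y)^{p_*}+C\sim\frac{2\Theta}{\sigma^2}\log y .$$
Choosing $y$ so that $C'h=\varepsilon$ proves (4.4).

**8.** We prove (v). First we show that, for fixed $s>0$,
$$h\log\mathbb P_z\big(\min\nolimits_{[0,s]}X>y\big)\to-j_1^2s/2\qquad\text{uniformly in }z\ge2y, \tag{4.15}$$
with the upper estimate holding uniformly for all $z>0$.

Divide time into blocks of length $Ah$, with $A>1$ fixed. By (2.1) and scaling, for large $y$ the conditional probability of staying above $y$ during a block is at most $\mathbb P(\eta_0>A-1)$. From any point at or above $2y$, the probability of staying above $y$ and ending the block at or above $2y$ is at least
$$\mathbb P_2(\eta>A_y,\ Z_{A_y}\ge2),\qquad A_y=\Lambda(Ah)/h\to A.$$
Here we used the monotonicity of $Z$ in its starting point. Multiply these bounds over $\lfloor s/(Ah)\rfloor$ and $\lceil s/(Ah)\rceil$ blocks respectively. Letting $y\to\infty$ and then $A\to\infty$, we obtain (4.15) from (2.8).

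Let $\tau$ satisfy the constraint in (4.6). Fix $\delta'\in(0,\delta)$ and put $t=T-\delta'$ and $\varsigma=\inf\{r\ge t:X_r\ge2y\}$. If $\varsigma\le\tau$ and the price stays above $y$ from $\varsigma$ until $T$, then $X_\tau>y$. The strong Markov property and (4.15) give, uniformly in $\tau$,
$$\mathbb P_x(\varsigma\le\tau)\le\exp\Big(-\frac{j_1^2(\delta-\delta'-o(1))}{2h}\Big)=o(1/y).$$
Put $\tau'=\tau\wedge\tau_M$. Since $X_\varsigma=2y\vee X_t$ when $\varsigma<\infty$,
$$\mathbb E_x[L(X_\varsigma);\varsigma\le\tau']\le(2y+\mathbb E\ell)\,\mathbb P_x(\varsigma\le\tau)+\mathbb E_x[X_t;X_t>2y]\to0.$$
Hence $\mathbb E_xL(X_\tau)\ge\mathbb E_xL(X_{\tau'})\ge\mathbb E_xL(X_{\tau'\wedge\varsigma})-o(1)$.

On $\{\tau'\wedge\varsigma>t\}$, the price stays in $[M,2y]$ between $t$ and $\tau'\wedge\varsigma$. It is a bounded submartingale there, and $L$ is convex and non-decreasing on this range. Thus
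$$\mathbb E_xL(X_{\tau'\wedge\varsigma})\ge\mathbb E_xL(X_{\tau'\wedge t})\ge U(T-\delta',x).$$
Letting $\delta'\uparrow\delta$ gives the lower bound in (4.6).

If $\delta=T$, the rule $\tau=0$ gives the upper bound. Otherwise fix $\delta''\in(\delta,T)$, let $\tau''$ be optimal for the horizon $T-\delta''$, and put
$$\tau=\inf\{r\ge\tau'':X_r\le y\}\wedge T.$$
By (4.15), this rule satisfies the constraint for large $y$. It equals $\tau''$ unless $X_{\tau''}>y$, and
$$\mathbb E_x[L(X_\tau);X_{\tau''}>y]\le\mathbb E_x[e^{\mu T}X_{\tau''}+\mathbb E\ell;\ X_{\tau''}>y]\to0.$$
Hence $\limsup\mathbb E_xL(X_\tau)\le U(T-\delta'',x)$. Letting $\delta''\downarrow\delta$ completes the proof. ∎

**Remark 4.2.** The results transfer from the stopped price to the prediction error. By independence, for every rule and every $\epsilon>0$,
$$F(\epsilon y)\,\mathbb P_x(X_\tau>(1+\epsilon)y)\le\mathbb P_x(X_\tau-\ell>y)\le\mathbb P_x(X_\tau>y).$$
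Thus (i) also holds for $X_\tau-\ell$, and every optimal rule has $\mathbb E_x|X_\tau-\ell|^p=\infty$ for $p\ge1+2\beta$. If $\mathbb E\ell^p<\infty$, Minkowski's inequality shows that (iv) holds with $|X_\tau-\ell|^p$ in place of $X_\tau^p$, with the same constants.

## 5 Examples

In both examples the price starts above $c(0)$.

**Example 5.1 (Probability of a large stopped price).** Integrating the Fourier–Bessel expansion of $\mathbb P_\zeta(\eta>u)$ gives
$$\frac{S_{\psi_0}(u)}{S_{\psi_0}(0)}=2d\sum_{i\ge1}j_i^{-2}e^{-j_i^2u/2}. \tag{5.1}$$
By (i) and (iii), a regret of $\Theta hK(u)$ allows the probability $\mathbb P_x(X_{\tau_*}>y)$ to be multiplied asymptotically by the factor (5.1), and by no smaller factor. For $\beta=1$ we have $d=3$, $j_i=i\pi$ and
$$K(u)=u-\frac13+\frac4{\pi^2}\sum_{i\ge1}\frac{(-1)^{i-1}}{i^2}e^{-i^2\pi^2u/2}.$$
The two series give the following rounded values.

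| $u$ | 0.05 | 0.1 | 0.2 | 0.5 | 1 |
|---|---|---|---|---|---|
| Regret in units of $\Theta h$ | $1.4\times10^{-6}$ | $5.4\times10^{-4}$ | 0.016 | 0.20 | 0.67 |
| Least factor (5.1) | 0.54 | 0.39 | 0.23 | 0.052 | 0.0044 |

At a single high level, about half of the risk can therefore be removed very cheaply. For large $u$, each further halving costs a regret of about $(2\log2/j_1^2)\,\Theta h$.

**Example 5.2 (Exponential aspiration level).** The resistance example in [12] has an exponential $\ell$ and $\beta=0.7$. The error of $\tau_*$ then has tail index $2.4$, so its variance is finite and its third absolute moment is infinite. Among $\varepsilon$-optimal rules, the least third absolute moment of the error is asymptotic to a positive constant times $\varepsilon^{-3/7}$.

## 6 Comparative statics

In parts (i)–(iv) of Theorem 4.1, the drift, the horizon, the starting point and the law of $\ell$ enter the limits only through $\Theta$. The functions $K$ and $S_\psi$ and the constants $\kappa_p$ depend on the model only through $\beta$.

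For the mean square error the critical elasticity is $1/2$. Suppose that $\mathbb E\ell^2<\infty$ and $x>c(0)$. As $\varepsilon\downarrow0$, the least value of $\mathbb E_x(X_\tau-\ell)^2$ among $\varepsilon$-optimal rules behaves as follows.

- For $\beta>1/2$ it stays bounded.
- For $\beta=1/2$ it is asymptotic to $2\Theta\sigma^{-2}\log(1/\varepsilon)$.
- For $\beta<1/2$ it is asymptotic to a positive constant times $\varepsilon^{1-1/(2\beta)}$.

The positive-drift computations in [12] use $\beta\in[0.01,0.3]$. Over this range the growth runs from $\varepsilon^{-2/3}$ at $\beta=0.3$ to $\varepsilon^{-49}$ at $\beta=0.01$. Those computations suggest that the upper continuation region recedes as $\beta$ decreases. Our results show that the error incurred from within that region also acquires a heavier tail. Each limit is taken with the parameters and the starting point fixed, and we claim no uniformity as $\beta\downarrow0$.

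## 7 Conclusion

Under positive drift and from above the stopping band, the mean-error optimality proved in [12] cannot be combined with a finite error moment of order $1+2\beta$ or higher. We have found the asymptotically least moments and tail probabilities available to nearly optimal rules. For tail functions they are attained by flattening the upper boundary shortly before maturity.

The constant $\kappa_p$ in (4.5) is finite and positive and is determined by the rescaled problem (3.4), but we have no closed form for it. The case of negative drift is not treated here.

## References

1. Ankirchner, S., Hobson, D., Strack, P.: Finite, integrable and bounded time embeddings for diffusions. Bernoulli 21, 1067–1088 (2015)
2. Azéma, J., Gundy, R.F., Yor, M.: Sur l'intégrabilité uniforme des martingales continues. Séminaire de Probabilités XIV, Lecture Notes in Math. 784, 53–61. Springer (1980)
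3. Baxter, J.R., Chacon, R.V.: Compactness of stopping times. Z. Wahrsch. Verw. Gebiete 40, 169–181 (1977)
4. Borodin, A.N., Salminen, P.: Handbook of Brownian Motion: Facts and Formulae, 2nd edn. Birkhäuser (2002)
5. Cox, A.M.G., Hobson, D.G.: Local martingales, bubbles and option prices. Finance Stoch. 9, 477–492 (2005)
6. De Angelis, T., Peskir, G.: Optimal prediction of resistance and support levels. Appl. Math. Finance 23, 465–483 (2016)
7. Elworthy, K.D., Li, X.-M., Yor, M.: The importance of strictly local martingales; applications to radial Ornstein–Uhlenbeck processes. Probab. Theory Relat. Fields 115, 325–355 (1999)
8. Friedman, A.: Partial Differential Equations of Parabolic Type. Prentice-Hall (1964)
9. Hulley, H., Ruf, J.: Weak tail conditions for local martingales. arXiv:1508.07564
10. Kennedy, D.P.: On a constrained optimal stopping problem. J. Appl. Probab. 19, 631–641 (1982)
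11. Linetsky, V., Mendoza, R.: Constant elasticity of variance (CEV) diffusion model. In: Encyclopedia of Quantitative Finance. Wiley (2010)
12. Ma, R.: Optimal prediction of resistance and support levels under constant elasticity of variance processes. arXiv:2607.08531 (2026)
13. Peskir, G.: A change-of-variable formula with local time on curves. J. Theoret. Probab. 18, 499–535 (2005)
14. Peskir, G., Shiryaev, A.N.: Optimal Stopping and Free-Boundary Problems. Birkhäuser (2006)
15. Simon, H.A.: A behavioral model of rational choice. Quart. J. Econ. 69, 99–118 (1955)
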